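\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vote}{\mathrm{Vote}}

\title{The Optimal Sample Complexity of Lifelong Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lifelong learning, in which $M$ related classification tasks arrive one after another and each must be learned to error $\eps$ before the next appears. The targets lie in one unknown member of a known family of hypothesis spaces, and the input distributions are arbitrary. We show that the optimal total number of noiseless examples is $\Theta((\Lambda+M\ln(\min\{M,\Lambda\}/\delta))/\eps)$, where $\delta$ is the failure probability and $\Lambda$ is a tree dimension of the family. The constants are universal, and the lower bound needs only one input on which all hypotheses agree. We give two algorithms, multi-model voting (MM-Vote) for noiseless labels and multi-chain hedging (MC-Hedge) for noisy labels. Both carry one learning chain through all tasks and answer each task by aggregating the models produced during it, an idea from optimization over block-cyclic data. For halfspaces in $\mathbb{R}^d$ with $k$ shared features and isotropic log-concave inputs, we obtain $\tilde\Theta(k(d+M)/\eps)$, improving on the known $\tilde O((dk^{3/2}+kM)/\eps)$. For arbitrary inputs, even a shared target halfspace saves only a constant factor over learning each task alone. Our algorithms are not computationally efficient.
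\end{abstract}

\section{Introduction}

A lifelong learner meets a sequence of tasks and uses what it has learned on the earlier ones to solve the later ones from fewer examples \citep{thrun}. A standard way to express that the tasks are related is due to \citet{baxter}: the learner knows a family of hypothesis spaces, and one unknown member contains a good predictor for every task. For instance, each member may consist of all simple classifiers on top of one feature map.

The data of a lifelong learner differ from those of a multi-task learner in two respects. First, they are \emph{block-ordered}. The examples of a task form one block, and the learner can neither preview a later block nor reopen an earlier one. Second, the answers are \emph{final}. The predictor for a task is due when its block ends, and every predictor must be accurate. The learner must therefore decide how long each block lasts without knowing what comes next.

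Existing bounds for this problem rely on additional structure. For halfspaces in $\mathbb{R}^d$ that share $k$ linear features, under isotropic log-concave inputs, \citet{bbv} used $\tilde O(dk^2/\eps^2+kM/\eps)$ examples. \citet{cao} reduced this to $\tilde O((dk^{3/2}+kM)/\eps)$ and gave a matching lower bound for learners that call a single-task learner as a black box. \citet{wang} treated general representations and noisy labels, with a bound in which the complexity of the representation class is multiplied by a task-eluder dimension. The regret bounds of \citet{alquier} control an average over tasks rather than each task. The collaborative learners of \citet{blum} control each task but may revisit tasks freely. These works leave a basic question open: \emph{how many examples does lifelong learning of a given family require, and when does the order of arrival cost anything?}

Our starting point is a technique from convex optimization over block-cyclic data. \citet{eichner} and \citet{ding} run one training chain through all blocks and form each block's predictor by averaging the iterates generated in that block. The chain pays for its initial ignorance once, however many blocks there are. Two obstacles arise in lifelong learning: (1) \textbf{no potential:} a general family has no distance to an optimum against which progress can be charged; and (2) \textbf{uneven progress:} the chain's guarantee is a sum over blocks, so a particular block may be served badly. For the first, we define a dimension $\Lambda$ through trees with one level per task, and use its remaining value as the potential. The labelings of a block that lower this potential by at most $j$ have VC dimension at most $j$. For the second, we keep a block open until its length is about $1/\eps$ times the decrease it has caused. This gives \textbf{Multi-Model Voting} (MM-Vote). Noisy labels hide the decrease, so we also design \textbf{Multi-Chain Hedging} (MC-Hedge), which starts trial chains inside each block and merges a failed trial back into the main chain.

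This work contributes the following. (1) We determine the noiseless sample complexity of lifelong classification up to universal constants, jointly in the family, $M$, $\eps$ and $\delta$. We know of no earlier characterization. (2) For noisy tasks with known risk levels, the same dimension determines the complexity up to logarithmic factors whenever $\Lambda\ge M$. For finite families of representations, our bounds contain no eluder-type factor. (3) For shared linear features, we remove the factor $\sqrt k$ and prove a nearly matching lower bound for all learners. We also show that the gain from sharing disappears when the input distributions are unrestricted.

\section{Preliminaries}

Let $\cH$ be a family of nonempty sets $H$ of functions from $\cX$ to $\{0,1\}$. Task $m\in\{1,\ldots,M\}$ is an unknown distribution $D_m$ on $\cX\times\{0,1\}$. The risk of a predictor $g:\cX\to[0,1]$ is
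\begin{align}
F_m(g)=\E_{(x,y)\sim D_m}|g(x)-y|,
\end{align}
so a fractional value stands for a randomized prediction. We assume that the predictors constructed below are measurable, which is automatic for countable $\cX$.

\begin{assumption}[Shared Hypothesis Space]\label{as:shared}
There are $H^*\in\cH$ and $h_1,\ldots,h_M\in H^*$ with $F_m(h_m)\le\eta_m\le\eta$ for all $m$. The learner knows $\cH$, $M$, $\eta$ and the levels $\eta_m$.
\end{assumption}

In block $m$, the learner draws independent examples from $D_m$ until it chooses to stop, and then outputs $\tilde g_m$. It may remember old examples but cannot draw from $D_m$ again. It \emph{succeeds} if $F_m(\tilde g_m)\le\eta_m+\eps$ for every $m$. For $\eps,\delta\in(0,1)$, let $T_\eta^*$ be the least $T$ such that some randomized learner, capped at $T$ draws in total, succeeds with probability at least $1-\delta$ on every instance satisfying Assumption~\ref{as:shared}. The noiseless case is $\eta=0$.

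\begin{definition}[Lifelong Dimension]
Consider a rooted tree whose leaves have depth $r$. Each internal node carries a finite, possibly empty, set $S\subseteq\cX$ and has one child for each labeling $y\in\{0,1\}^S$. A subfamily $V\subseteq\cH$ \emph{shatters} the tree if, for every root-to-leaf path $(S_1,y_1),\ldots,(S_r,y_r)$, some $H\in V$ contains functions $f_1,\ldots,f_r$ with $f_i|_{S_i}=y_i$. The \emph{weight} of the tree is the minimum of $\sum_i|S_i|$ over these paths. Let $\Lambda_r(V)$ be the supremum of the weights of such shattered trees, with $\Lambda_r(\emptyset)=-\infty$. We write
\begin{align}
\Lambda=\Lambda_M(\cH),\qquad L=\min\{M,\Lambda\}.
\end{align}
\end{definition}

The quantity $\Lambda_r(V)$ is nondecreasing in $r$ and in $V$, and $\Lambda_0(V)=0$ for nonempty $V$.

\begin{assumption}[Finite Dimension]\label{as:finite}
$1\le\Lambda<\infty$.
\end{assumption}

\begin{assumption}[Blank Input]\label{as:blank}
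There is $x_0\in\cX$ on which all functions in all $H\in\cH$ agree.
\end{assumption}

Assumption~\ref{as:finite} removes only degenerate cases. If $\Lambda=0$, all hypotheses coincide. If $\Lambda=\infty$, the proof of Lemma~\ref{lem:lowdim} rules out every finite budget. Assumption~\ref{as:blank} is used only for lower bounds. Homogeneous halfspaces satisfy it with $x_0=0$, and adjoining a blank input to $\cX$ does not change $\Lambda$.

Several known notions are special cases. For $M=1$, $\Lambda$ is the VC dimension of $\bigcup_{H\in\cH}H$, and the problem is PAC learning, whose complexity is $\Theta((\Lambda+\ln(1/\delta))/\eps)$ \citep{ehkv,hanneke}. If every $H$ is a singleton, all tasks have one target, and $\Lambda$ increases with $M$ to the mistake dimension of \citet{littlestone}. In that case, trees whose nodes all have the same size define the op-ranks of model theory \citep{guingona,chase}. Our definition fixes the depth instead and lets the node sizes vary.

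\section{Algorithm Design}

This section presents MM-Vote for noiseless tasks and MC-Hedge for noisy tasks. The second uses the voting rule of the first.

\subsection{Multi-Model Voting}\label{sec:vote}

The state of the chain is the set $V\subseteq\cH$ of spaces that are consistent with all completed blocks. For a labeled sample $Z$, let $V[Z]$ be the set of $H\in V$ that contain a function fitting all of $Z$. When $r$ tasks remain, including the current one, the \emph{drop} of $Z$ is
\begin{align}
\Delta(Z)=\Lambda_r(V)-\Lambda_{r-1}(V[Z])\in\{0,1,2,\ldots\}\cup\{\infty\}.
\end{align}
Adding examples to $Z$ cannot decrease its drop. For a finite $S\subseteq\cX$, put
\begin{align}
P_j(S)=\{y\in\{0,1\}^S:\Delta(S,y)\le j\}.
\end{align}
These objects, and the rules defined next, depend on $(V,r)$. We omit this from the notation.

Lemma~\ref{lem:vc} will show that $P_j(S)$ has VC dimension at most $j$. The \emph{one-inclusion graph} of a subset of $\{0,1\}^S$ joins two members when they differ at exactly one point. \citet{hlw} proved that, if the subset has VC dimension at most $j$, this graph has an orientation with all out-degrees at most $j$. Fix such an orientation for every $P_j(S)$.

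We define a model $A_j(Z):\cX\to\{0,1\}$ as follows. If $x$ occurs in $Z$, return its label. Otherwise, let $S$ consist of $x$ and the points of $Z$, and find the members of $P_j(S)$ that agree with $Z$. If there is one, return its label at $x$. If there are two, return the label of the head of the edge between them. If there are none, return $0$. This is the one-inclusion predictor for a partial concept class \citep{ahhm}. Following \citet{acsz}, we aggregate the later half of the models along a sample:
\begin{align}
\Vote_j(z_1,\ldots,z_{2n})=\text{majority of }A_j(z_1,\ldots,z_{t-1})\text{ over }n<t\le2n,
\end{align}
with ties broken toward $0$.

\begin{algorithm}[t]
\caption{Multi-Model Voting (MM-Vote)}\label{alg:vote}
\begin{algorithmic}[1]
\STATE $V\gets\cH$; \ $b\gets\lceil\ln(6L/\delta)\rceil$;
\FOR{$m=1$ {\bfseries to} $M$, with $r=M-m+1$}
\STATE Draw $\lceil b/\eps\rceil$ examples; \ $\tilde g_m\gets A_0(\emptyset)$;\label{l:screen}
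\IF{$\tilde g_m$ errs on one of them}
\STATE Open a fresh stream $z_1,z_2,\ldots$ from $D_m$, and write $n_j=\lceil16j/\eps\rceil$;
\STATE Read it up to the first $j\in\{b,2b,4b,\ldots\}$ with $\Delta(z_1,\ldots,z_{2n_j})\le j$;\label{l:stop}
\STATE $\tilde g_m\gets\Vote_j(z_1,\ldots,z_{2n_j})$;\label{l:vote}
\ENDIF
\STATE Output $\tilde g_m$; \ $V\gets V[Z_m]$, where $Z_m$ is everything drawn in this block;\label{l:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:vote} describes MM-Vote. Each block begins by screening the model $A_0(\emptyset)$ inherited from earlier blocks (Line~\ref{l:screen}). This model predicts a label of drop zero whenever one exists, in the manner of the standard optimal algorithm of \citet{littlestone}. If it errs, we call the task \emph{hard}. The block is then lengthened until the observed drop is small compared with its length (Line~\ref{l:stop}), and its models vote (Line~\ref{l:vote}). Finally, the new state passes to the next block (Line~\ref{l:update}).

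\subsection{Multi-Chain Hedging}

With noisy labels, we cannot tell which spaces to discard. The main chain of MC-Hedge therefore holds a finitely supported distribution $\pi$ over \emph{states}. A \emph{branching rule} turns each state $v$, at each level $j$, into a finite list of candidates with probabilities $\rho(e\mid v)$. A candidate $e$ has a predictor $g_e$ and a successor state. We use two rules, each with its own constants $a$ and $b$.

\textbf{Finite rule.} Suppose that $\cH$ is finite and $|H|\le Q$ for all $H\in\cH$. The states are the spaces $H$, and $\pi$ is initially uniform. The candidates of $H$ are its members, with equal probabilities and successor $H$. Set $a=1$ and $b=\lceil\ln(8MQ/\delta)\rceil$.

\textbf{General rule.} The states are nonempty subfamilies $V\subseteq\cH$, and $\pi$ initially has all its mass on $\cH$. Set $a=\ln(360/\eps)$ and $b=\lceil\ln(8M/\delta)\rceil$. At level $j$ of task $m$, draw one fresh sequence $U$ of $2\lceil32j/\eps\rceil$ inputs, ignoring their labels. A state $V$ has one candidate for each labeling $y$ of the points of $U$ with $V[U,y]\ne\emptyset$. Its predictor is $\Vote_j(U,y)$, its successor is $V[U,y]$, and
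\begin{align}
\rho(y\mid V)\propto\exp\bigl(-a\max\{j,\Delta(U,y)\}\bigr),\label{eq:rho}
\end{align}
where the vote and the drop refer to $V$ and $r=M-m+1$. Running a noiseless learner on all labelings of an unlabeled sample is the reduction of \citet{hopkins}. The weights in (\ref{eq:rho}) allow its cost to be shared across tasks.

\begin{algorithm}[t]
\caption{Multi-Chain Hedging (MC-Hedge)}\label{alg:hedge}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} A branching rule with its $\pi$, $a$, $b$; \ $\lambda\gets\eps/(16(\eta+\eps))$;
\FOR{$m=1$ {\bfseries to} $M$}
\STATE $\pi'\gets\pi$;
\FOR{$j=b,2b,4b,\ldots$}
\STATE Branch at level $j$, and give candidate $e$ of state $v$ the weight $q_1(e)=\pi(v)\rho(e\mid v)$;\label{l:branch}
\FOR{$t=1$ {\bfseries to} $n=\lceil32aj/(\lambda\eps)\rceil$}
\STATE Draw $(x_t,y_t)\sim D_m$; \ $\ell_t(e)\gets|g_e(x_t)-y_t|$; \ $q_{t+1}(e)\propto q_t(e)\exp(-\lambda\ell_t(e))$;\label{l:hedge}
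\ENDFOR
\IF{$\sum_{t\le n}\sum_eq_t(e)\ell_t(e)\le n(\eta_m+3\eps/4)$}
\STATE Output $\tilde g_m=\frac1n\sum_{t\le n}\sum_eq_t(e)g_e$ and leave the loop over $j$;\label{l:accept}
\ENDIF
\STATE $\pi'\gets$ the law of the successor state under $(q_1+q_{n+1})/2$;\label{l:merge}
\ENDFOR
\STATE $\pi\gets\pi'$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:hedge} describes MC-Hedge. Each level starts a \emph{trial} from the main chain (Line~\ref{l:branch}) and runs the exponential weights of \citet{freund} on fresh examples (Line~\ref{l:hedge}). A trial with small loss is \emph{accepted}, and the average of its models answers the task (Line~\ref{l:accept}). Otherwise it is \emph{rejected}. Only the last rejected trial of a block changes the main chain (Line~\ref{l:merge}). Half of the weight stays at that trial's starting point, as in the mixing of past posteriors of \citet{bousquet}.

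\section{Sample Complexity Analysis}

\subsection{Sample Complexity of Multi-Model Voting}

We charge the length of each block to its drop, and the drops telescope along the chain. Two hard instances then show that both terms of the resulting bound are necessary.

\begin{theorem}\label{th:clean}
Under Assumptions~\ref{as:shared} and \ref{as:finite} with $\eta=0$, MM-Vote draws at most $(68\Lambda+36M\lceil\ln(6L/\delta)\rceil)/\eps$ examples and succeeds with probability at least $1-\delta$. If Assumption~\ref{as:blank} also holds, $\eps\le1/8$ and $\delta\le1/500$, then, with universal constants,
\begin{align}
T_0^*=\Theta\left(\frac{\Lambda+M\ln(L/\delta)}{\eps}\right).
\end{align}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:clean}}]
The argument rests on four lemmas, which are proved in Appendix~\ref{app:clean}. In the first two, a nonempty $V\subseteq\cH$ and $1\le r\le M$ are fixed.

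\begin{lemma}[Bounding the dimension by the drop]\label{lem:vc}
For every $j\ge0$ and finite $S$, the set $P_j(S)$ has VC dimension at most $j$.
\end{lemma}

\begin{lemma}[Bounding the error of the vote]\label{lem:vote}
Let $j,n\ge1$, and let $Z$ consist of $2n$ i.i.d.\ inputs labeled by a fixed function $h$. The probability that $\Delta(Z)\le j$ while $\Vote_j(Z)$ disagrees with $h$ on mass more than $16j/n$ is at most $2e^{-j}$.
\end{lemma}

\begin{lemma}[Cost of the dimension]\label{lem:lowdim}
Under all conditions of the theorem, $T_0^*\ge\Lambda/(32\eps)$.
\end{lemma}

\begin{lemma}[Cost of the confidence]\label{lem:lowconf}
Under all conditions of the theorem, $T_0^*\ge M\ln(L/\delta)/(512\eps)$.
\end{lemma}

We first count examples. Let $\Delta_m$ be the drop of $Z_m$. The space $H^*$ is never removed from $V$, so all drops are finite and
\begin{align}
\sum_{m=1}^M\Delta_m=\Lambda.\label{eq:telescope}
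\end{align}
In particular, Line~\ref{l:stop} terminates. If it stops at $j>b$, then the sample read at level $j/2$ had drop greater than $j/2$, and hence so does $Z_m$. In all cases $j\le b+2\Delta_m$. Block $m$ thus uses at most $2b/\eps+34(b+2\Delta_m)/\eps$ examples, and (\ref{eq:telescope}) gives the stated total.

We next bound the failure probability. By Lemma~\ref{lem:vc} with $j=0$, each point has at most one label of drop zero, and $A_0(\emptyset)$ predicts that label when it exists. A hard task therefore has $\Delta_m\ge1$, so there are at most $L$ hard tasks.

Call a task \emph{risky} if its screening model has risk above $\eps$. This is determined before its block begins. Given the past, a risky task passes the screening with probability at most $(1-\eps)^{b/\eps}\le e^{-b}$. The first risky task to pass must be among the first $L+1$ risky tasks, because the earlier ones were hard. So some risky task passes with probability at most $(L+1)e^{-b}$.

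For a hard task, Lemma~\ref{lem:vote} and a union bound over the levels show that the vote has risk above $\eps$ with conditional probability at most $\sum_{i\ge0}2e^{-2^ib}\le4e^{-b}$. The total failure probability is at most $(5L+1)e^{-b}\le\delta$. Lemmas~\ref{lem:lowdim} and \ref{lem:lowconf} give the matching lower bound.
\end{proof}

For $M=1$, Theorem~\ref{th:clean} is the optimal PAC bound. For general $M$, it says that the learner pays for the dimension once over the whole sequence, and pays for one test per task.

\subsection{Sample Complexity of Multi-Chain Hedging}

A rejected trial either raises the weight of a correct state or moves it to a state of smaller dimension (Lemma~\ref{lem:progress}). A combination of these two quantities takes the place of the drop in (\ref{eq:telescope}).

\begin{theorem}\label{th:noisy}
Write $\kappa=(\eta+\eps)/\eps^2$.

(a) Under Assumptions~\ref{as:shared} and \ref{as:finite}, with probability at least $1-\delta$, MC-Hedge with the general rule succeeds and draws
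\begin{align}
O\bigl(\kappa\,(\Lambda+M\ln(2M/\delta))\ln(2/\eps)\bigr)\text{ examples.}
\end{align}

(b) Let $\cH$ be finite with $|H|\le Q$ for all $H\in\cH$, and suppose that some $H^*\in\cH$ contains a predictor of risk at most $\eta_m+\eps/2$ for each $m$. With probability at least $1-\delta$, MC-Hedge with the finite rule succeeds and draws
\begin{align}
O\bigl(\kappa\,(\ln|\cH|+M\ln(2MQ/\delta))\bigr)\text{ examples.}
\end{align}
This part also holds for predictions in any convex set and any $[0,1]$-valued loss that is convex in the prediction.

(c) Under Assumptions~\ref{as:finite} and \ref{as:blank}, if $\eta\le1/4$, $\eps\le1/8$ and $\delta\le1/500$, then $T_\eta^*=\Omega(\kappa\Lambda)$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:noisy}.
\end{proof}

Parts (a) and (c) match up to logarithmic factors when $\Lambda\ge M$. This holds as soon as one space contains two distinct functions, since a point where they differ can be placed at every node of a tree.

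\section{Applications}

We now apply the theorems to specific families. The proofs are in Appendix~\ref{app:applications}.

\textbf{General Representations.} Let $s^*$ be the largest $s$ such that $\cH$ shatters trees of every depth in which all internal nodes carry exactly $s$ points. This is an analogue of the op-dimension of \citet{guingona}.

\begin{corollary}\label{cor:general}
(a) If $\cH$ is finite and every $H\in\cH$ has VC dimension at most $v$, then $\Lambda\le\frac52(\log_2|\cH|+Mv)$. Hence
\begin{align}
T_0^*=O\left(\frac{\ln|\cH|+Mv+M\ln(2M/\delta)}{\eps}\right).
\end{align}
(b) If $\Lambda_1(\cH)<\infty$, then $\Lambda_M(\cH)=s^*M+O(1)$, where the $O(1)$ term is bounded in terms of $\cH$ alone.
\end{corollary}

In part (a), the unknown representation adds only $O(\ln|\cH|/\eps)$ to the bound for a known one, whatever the order of the tasks. Part (b) identifies the dimension that must be paid again for every task, however much experience the learner has.

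\textbf{Shared Linear Features.} Let $\cH_{d,k}$ have one member for each $k$-dimensional subspace of $\mathbb{R}^d$. That member consists of the halfspaces $h_w(x)=\mathbf{1}\{\langle w,x\rangle>0\}$ whose unit normal $w$ lies in the subspace.

\begin{corollary}\label{cor:linear}
Let $2\le k\le\min\{d,M\}$, $\eps\le1/35$ and $\delta\le1/500$. If all input distributions are isotropic and log-concave, then $\cH_{d,k}$ can be learned from
\begin{align}
O\bigl(\kappa\,(k(d+M)\ln(1/\eps)+M\ln(M/\delta))\bigr)
\end{align}
examples. Every learner needs $\Omega(k(d+M)/\eps)$ examples, even for noiseless labels and standard Gaussian inputs.
\end{corollary}

Without noise, $\kappa=1/\eps$, and the complexity is $\tilde\Theta(k(d+M)/\eps)$. MC-Hedge does not call a single-task learner as a black box, so the lower bound of \citet{cao} does not apply to it. Their algorithm runs in polynomial time, whereas ours enumerates a net.

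\textbf{Unrestricted Inputs.} Some condition on the inputs is needed in Corollary~\ref{cor:linear}.

\begin{corollary}\label{cor:none}
Let $d\ge2$, $\eps\le1/8$ and $\delta\le1/500$. Suppose that all tasks are labeled by the same homogeneous halfspace in $\mathbb{R}^d$ and that the input distributions are arbitrary. Then $T_0^*=\Theta(M(d+\ln(M/\delta))/\eps)$.
\end{corollary}

This is the cost of learning each task separately. A learner that may revisit the tasks needs only $\tilde O((d+M)/\eps)$ examples \citep{blum}. The order of arrival thus costs a factor of $\min\{d,M\}$ here, up to logarithms.

\section{Conclusion}

We carried the idea of one chain with block-specific aggregation from block-cyclic optimization to lifelong learning. With the lifelong dimension as its potential, this idea yields the noiseless sample complexity up to constants, nearly tight bounds under noise, and the nearly optimal rate for shared linear features. We have not closed the logarithmic gap under noise, removed the knowledge of the levels $\eta_m$, or made the algorithms efficient. It also remains to determine how the complexity falls when the learner may cycle through the tasks a few times.

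\appendix

\section{Proof of Lemmas in Theorem~\ref{th:clean}}\label{app:clean}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:vc}}]
Suppose that $P_j(S)$ shatters $S'\subseteq S$. Every labeling $y'$ of $S'$ extends to a member of $P_j(S)$, so $\Delta(S',y')\le j$ by monotonicity. Thus $V[S',y']$ shatters a tree of depth $r-1$ and weight at least $\Lambda_r(V)-j$. Attach these trees below a root that carries $S'$. The result is shattered by $V$, so $\Lambda_r(V)\ge|S'|+\Lambda_r(V)-j$. Since $\Lambda_r(V)$ is finite, $|S'|\le j$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:vote}}]
We adapt the backward and forward martingale arguments of \citet{acsz}. The difference is that here the condition $\Delta(Z)\le j$ is itself a random event.

Consider a sequence $z_1,\ldots,z_t$ of drop at most $j$, with point set $S$ and labeling $y\in P_j(S)$. Suppose that $A_j$, trained on all examples but $z_i$, errs on $z_i$. Then the point of $z_i$ occurs only once, and the edge at $y$ in that coordinate exists and is directed away from $y$. This happens for at most $j$ indices $i$.

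For $n<t\le2n$, let $X_t$ indicate that $g_t=A_j(z_1,\ldots,z_{t-1})$ errs on $z_t$, and put $I_t=X_t\mathbf{1}\{\Delta(z_1,\ldots,z_t)\le j\}$. Let $\mathcal{G}_t$ be generated by the multiset $\{z_1,\ldots,z_t\}$ and the sequence $z_{t+1},\ldots,z_{2n}$. Neither $A_j$ nor $\Delta$ depends on the order of its input, so $I_s$ is $\mathcal{G}_t$-measurable for $s>t$. Given $\mathcal{G}_t$, the example $z_t$ is uniform in the multiset, and the previous paragraph gives $\E[I_t\mid\mathcal{G}_t]\le j/t\le j/n$. Conditioning on $\mathcal{G}_{n+1},\mathcal{G}_{n+2},\ldots$ in turn yields
\begin{align}
\E\exp\Bigl(\sum_tI_t\Bigr)\le\bigl(1+(e-1)j/n\bigr)^n\le e^{2j}.
\end{align}
Hence $\sum_tI_t\le3j$ except with probability $e^{-j}$.

Let $p_t$ be the mass on which $g_t$ disagrees with $h$. Then
\[
\E[e^{-X_t}\mid z_1,\ldots,z_{t-1}]=1-(1-e^{-1})p_t\le e^{-p_t/2}.
\]
So $\E\exp(\sum_t(p_t/2-X_t))\le1$, and $\sum_tp_t\le2\sum_tX_t+2j$ except with probability $e^{-j}$.

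Suppose that both bounds hold and $\Delta(Z)\le j$. Then $X_t=I_t$ for all $t$, and $\sum_tp_t\le8j$. Wherever the majority errs, at least half of the $g_t$ err. Its error is therefore at most $(2/n)\sum_tp_t\le16j/n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lowdim}}]
We place the instance of \citet{ehkv} at every node of a shattered tree of depth $M$ and weight $\Lambda$. Choose a path $(S_1,y_1),\ldots,(S_M,y_M)$ by taking each $y_m$ uniformly at random. Task $m$ spreads mass $8\eps$ uniformly over $S_m$, with labels $y_m$, and puts the rest on the blank input. If $S_m$ is empty, all mass is blank. Every such instance is noiseless and satisfies Assumption~\ref{as:shared}.

Suppose that the learner is capped at $T\le\Lambda/(32\eps)$ draws. The expected number of non-blank draws is at most $8\eps T\le\Lambda/4$, so with probability at least $1/2$ there are fewer than $\Lambda/2$. Since $\sum_m|S_m|\ge\Lambda$, some block then ends with fewer than $|S_m|/2$ non-blank draws.

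Condition on $m$ being the first such block, on $y_1,\ldots,y_{m-1}$, and on the learner's coins and observations up to the end of block $m$. More than half of $S_m$ is unseen, and its labels are independent fair bits. By symmetry, with probability at least $1/2$ the average of $|\tilde g_m(x)-y_m(x)|$ over the unseen points is at least $1/2$. In that case $F_m(\tilde g_m)\ge2\eps$. The learner thus fails with probability at least $1/4>\delta$ on the random instance, and hence on some fixed instance.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lowconf}}]
Take a shattered tree of weight $\Lambda$. Contract its empty nodes, replace every other node by a binary tree that lists its points one at a time, and truncate at depth $L$. This gives a shattered binary tree of depth $L$ with one point per node. Choose a uniformly random path $(x_1,y_1),\ldots,(x_L,y_L)$.

Split the tasks into $L$ consecutive windows of $W=\lfloor M/L\rfloor\ge M/(2L)$ tasks, followed by any leftover tasks. Independently for each window $i$, with probability $1/2$ mark one uniformly chosen task. The marked task has mass $4\eps$ on $(x_i,y_i)$ and is otherwise blank. All other tasks are entirely blank. These instances are noiseless and satisfy Assumption~\ref{as:shared}.

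Put $n^*=\ln(L/\delta)/(16\eps)$, so that $(1-4\eps)^{n^*}\ge e^{-8\eps n^*}=\sqrt{\delta/L}$. Condition on the learner's coins and on everything before window $i$, including $y_1,\ldots,y_{i-1}$. Let $n_1,\ldots,n_W$ be the numbers of draws that the learner would make in this window if it saw only blanks. Call the window \emph{lax} if at least half of these numbers are at most $n^*$, and \emph{strict} otherwise.

A strict window is unmarked with probability $1/2$, so its conditional expected cost is at least $Wn^*/4$. If the cap is $T\le LWn^*/16$, the expected number of strict windows is at most $L/4$.

In a lax window, a task $w$ with $n_w\le n^*$ is marked with probability at least $1/4$. All its draws are then blank with probability at least $\sqrt{\delta/L}$. Its predictor is then independent of $y_i$, and so has risk at least $2\eps$ with probability at least $1/2$. Hence a lax window contains a failure with conditional probability at least $q=\sqrt{\delta/L}/8$.

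Suppose that the learner fails with probability at most $\delta$. Summing over the window of the first failure gives
\begin{align}
\delta\ge q\,\E[\text{number of lax windows begun before any failure}]\ge q\left(\frac{3L}{4}-\delta L\right)\ge\frac{\sqrt{\delta L}}{16}.
\end{align}
This is false for $\delta\le1/500$. Therefore $T>LWn^*/16\ge M\ln(L/\delta)/(512\eps)$.
\end{proof}

\section{Proof of Theorem~\ref{th:noisy}}\label{app:noisy}

\subsection{Upper Bounds}

\begin{lemma}[One trial]\label{lem:trial}
Fix the candidates of a trial at level $j$ of task $m$, and fix one candidate $e^*$. With probability at least $1-2e^{-j}$ over the draws in Line~\ref{l:hedge}, both of the following hold.

(i) If the trial is accepted, then $F_m(\tilde g_m)\le\eta_m+\eps$.

(ii) If it is rejected and $F_m(g_{e^*})\le\eta_m+\eps/2$, then $q_{n+1}(e^*)\ge\exp(2aj)\,q_1(e^*)$.
\end{lemma}

\begin{proof}
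Put $u=2aj$, so that $j\le u\le\lambda n\eps/16$. Let $c_t=\sum_eq_t(e)\ell_t(e)$, and let $\bar c_t$ be its expectation given the earlier draws. For a random variable $X\in[0,1]$ and $0<\lambda\le1$, convexity of the exponential gives
\begin{align}
\E e^{-\lambda X}\le\exp(-\lambda(1-\lambda)\E X),\qquad\E e^{\lambda X}\le\exp(\lambda(1+\lambda)\E X).\label{eq:mgf}
\end{align}
Apply these conditionally at each step and use Markov's inequality. Each of the following then fails with probability at most $e^{-u}$:
\begin{align}
\lambda(1-\lambda)\sum_t\bar c_t\le\lambda\sum_tc_t+u,\qquad
\lambda\sum_t\ell_t(e^*)\le\lambda(1+\lambda)nF_m(g_{e^*})+u.\label{eq:conc}
\end{align}
If the trial is accepted, convexity of the loss and the first inequality give
\[
(1-\lambda)F_m(\tilde g_m)\le\eta_m+\tfrac{13}{16}\eps\le(1-\lambda)(\eta_m+\eps),
\]
where we used $\lambda(\eta_m+\eps)\le\eps/16$. This proves (i).

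By (\ref{eq:mgf}) with $X=\ell_t(e)$ and $e\sim q_t$, the normalizing constant in Line~\ref{l:hedge} is at most $\exp(-\lambda(1-\lambda)c_t)$. Under the conditions of (ii), the second inequality in (\ref{eq:conc}) then gives
\begin{align*}
\ln\frac{q_{n+1}(e^*)}{q_1(e^*)}
&\ge\lambda n\bigl[(1-\lambda)(\eta_m+3\eps/4)-(1+\lambda)(\eta_m+\eps/2)\bigr]-u\\
&\ge\lambda n\bigl[\eps/4-2\lambda(\eta+\eps)\bigr]-u=\lambda n\eps/8-u\ge u.\qedhere
\end{align*}
\end{proof}

For the analysis we track one state of positive weight. Under the finite rule it is $H^*$, and the potential is $\Psi=\ln(1/\pi(H^*))$. Under the general rule it is a subfamily $V^*$ containing $H^*$, initially $\cH$. When a trial with inputs $U$ is merged into the main chain, the tracked state becomes $V^*[U,y^*]$, where $y^*=h_m|_U$. If no trial is merged, it stays the same. With $r$ tasks remaining, the potential is
\begin{align}
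\Psi=\frac1a\ln\frac1{\pi(V^*)}+2\Lambda_r(V^*).
\end{align}
Both potentials are nonnegative. Their initial values are $\ln|\cH|$ and $2\Lambda$, respectively.

\begin{lemma}[Progress of a rejected trial]\label{lem:progress}
Condition on everything before a trial at level $j$. With probability at least $1-4e^{-j}$, either the trial is accepted and $F_m(\tilde g_m)\le\eta_m+\eps$, or it is rejected and
\begin{align}
\Psi'\le\Psi-j+\ln2.
\end{align}
Here $\Psi$ is the potential at the start of the task, and $\Psi'$ is the potential with which the next task would start if this trial were merged.
\end{lemma}

\begin{proof}
Acceptance is covered by Lemma~\ref{lem:trial}(i). Under the finite rule, let $e^*$ be a member of $H^*$ with risk at most $\eta_m+\eps/2$. Since $j\ge\ln Q$, we have $q_1(e^*)\ge e^{-j}\pi(H^*)$. After a rejection, Lemma~\ref{lem:trial}(ii) gives $\pi'(H^*)\ge e^{j}\pi(H^*)/2$, as required.

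Under the general rule, $U$ has at most $66j/\eps$ points. For $i\ge j$, Lemma~\ref{lem:vc} and the Sauer--Shelah lemma give $|P_i(U)|\le(66e/\eps)^i\le(180/\eps)^i$. The normalizing constant in (\ref{eq:rho}) is therefore at most
\[
\sum_{i\ge j}(180/\eps)^i(\eps/360)^i\le1.
\]
Let $e^*$ be the candidate of $V^*$ with labeling $y^*$, and write $\Delta=\Delta(U,y^*)$. This candidate exists because $h_m\in H^*\in V^*$, and
\[
q_1(e^*)\ge\pi(V^*)\exp(-a\max\{j,\Delta\}).
\]

If $\Delta>j$, we use $\pi'(V^*[U,y^*])\ge q_1(e^*)/2$ and $a\ge1$ to get
\[
\Psi'\le\Psi+\Delta+\ln2-2\Delta\le\Psi-j+\ln2.
\]
If $\Delta\le j$, then outside the event of probability $2e^{-j}$ in Lemma~\ref{lem:vote}, $g_{e^*}$ disagrees with $h_m$ on mass at most $\eps/2$. Its risk is then at most $\eta_m+\eps/2$. After a rejection, Lemma~\ref{lem:trial}(ii) gives
\[
\pi'(V^*[U,y^*])\ge q_{n+1}(e^*)/2\ge e^{aj}\pi(V^*)/2.
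\]
The dimension term of the potential does not increase, so again $\Psi'\le\Psi-j+\ln2$.
\end{proof}

\begin{proof}[\textbf{Proof of parts (a) and (b)}]
The conclusion of Lemma~\ref{lem:progress} holds for all trials except with probability $M\sum_{i\ge0}4e^{-2^ib}\le8Me^{-b}\le\delta$. Assume that it does. Since $\Psi'\ge0$, a trial with $j>\Psi+\ln2$ cannot be rejected. Every block therefore ends, and every output is accurate.

Let $J_m$ be the accepted level in task $m$, and let $\Psi_m$ be the potential at its start. If $J_m=b$, then $\pi$ is unchanged and $\Psi_{m+1}\le\Psi_m$. Otherwise the trial at level $J_m/2$ is merged, and $\Psi_{m+1}\le\Psi_m-J_m/2+\ln2$. As $b\ge2\ln2$, in both cases $J_m\le b+2(\Psi_m-\Psi_{m+1})$. Hence
\begin{align}
\sum_{m=1}^MJ_m\le Mb+2\Psi_1.
\end{align}
A trial at level $j$ draws $O(\kappa aj)$ examples, including $U$, and the levels double. The total is $O(\kappa a(Mb+\Psi_1))$. Substituting $a$, $b$ and $\Psi_1$ for the two rules proves both parts. For the finite rule, we used only that the loss is convex and takes values in $[0,1]$.
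\end{proof}

\subsection{Lower Bound}

\begin{proof}[\textbf{Proof of part (c)}]
If $\eta<8\eps$, then $\kappa\le9/\eps$, and the claim follows from Lemma~\ref{lem:lowdim} by taking all $\eta_m=0$. Otherwise, set $\alpha=4\eps/\eta\le1/2$ and $p=2\eta/(1-\alpha)\in[2\eta,4\eta]$, and announce $\eta_m=\eta$ for all $m$.

Choose a random path as in the proof of Lemma~\ref{lem:lowdim}. When $S_m$ is nonempty, task $m$ spreads mass $p$ uniformly over $S_m$ and flips the label $y_m(x)$ independently with probability $(1-\alpha)/2$. All remaining mass is blank. Assumption~\ref{as:shared} holds, and for nonempty $S_m$,
\[
F_m(g)\ge\eta+\frac{p\alpha}{|S_m|}\sum_{x\in S_m}|g(x)-y_m(x)|.
\]
Since $p\alpha\ge8\eps$, success implies the event $E=\bigcap_mE_m$, where $E_m$ is the event that $\sum_{x\in S_m}|\tilde g_m(x)-y_m(x)|\le|S_m|/8$.

Let $\mathbb{P}$ be the joint law of the path, the learner's coins and its observations. Let $\mathbb{P}_0$ be the same law when every non-blank label is replaced by a fresh fair bit. Under $\mathbb{P}_0$, $y_m$ is uniform given the earlier labelings and the whole run up to the end of block $m$. By Hoeffding's inequality, $E_m$ has conditional probability at most $e^{-|S_m|/4}$. Hence $\prod_m\mathbf{1}_{E_m}e^{|S_m|/4}$ has expectation at most $1$, and $\mathbb{P}_0(E)\le e^{-\Lambda/4}$.

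Each draw contributes at most $p\alpha^2\le64\eps^2/\eta$ to the relative entropy. A successful learner has $\mathbb{P}(E)\ge0.998$, and the binary entropy of such a probability is at most $0.015$. The chain rule and data processing give
\[
\frac{64\eps^2T}{\eta}\ge\mathrm{KL}(\mathbb{P}\,\|\,\mathbb{P}_0)\ge0.998\cdot\frac{\Lambda}{4}-0.015\ge\frac{\Lambda}{5}.
\]
Thus $T\ge\eta\Lambda/(320\eps^2)=\Omega(\kappa\Lambda)$.
\end{proof}

\section{Proof of the Corollaries}\label{app:applications}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:general}}]
(a) On $s$ points, a space of VC dimension at most $v$ realizes at most $\sum_{i\le v}\binom si\le2^v(3/2)^s$ labelings. Follow a random path in a shattered tree of depth $M$ and weight $\omega$, choosing each labeling uniformly. A fixed $H$ fits the labeling of $S_m$ with conditional probability at most $2^v(3/4)^{|S_m|}$. Therefore
\[
\E\prod_{m=1}^M\mathbf{1}\{H\text{ fits }y_m\}(4/3)^{|S_m|}\le2^{vM},
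\]
and $H$ fits the whole path with probability at most $2^{vM}(3/4)^\omega$. Every path is fitted by some $H$, so $|\cH|2^{vM}(3/4)^\omega\ge1$. Since $\log_2(4/3)>2/5$, the bound on $\Lambda$ follows, and Theorem~\ref{th:clean} gives the bound on $T_0^*$.

(b) By definition, $\Lambda_M(\cH)\ge s^*M$. Choose $r_0$ such that no shattered tree of depth $r_0$ has $s^*+1$ points at every internal node. Call a node \emph{large} if it carries more than $s^*$ points.

Suppose that every path of some shattered tree has at least $r_0$ large nodes. Descend from the root along arbitrary edges to the first large node. Keep $s^*+1$ of its points, choose for each of their labelings one child that extends it, and repeat inside each chosen child. After $r_0$ stages we obtain a shattered tree of the excluded kind. So every shattered tree has a path with fewer than $r_0$ large nodes. No node carries more than $\Lambda_1(\cH)$ points, and thus $\Lambda_M(\cH)\le s^*M+r_0\Lambda_1(\cH)$.
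\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:linear}}]
There is a universal $C_0\ge1$ such that, under any isotropic log-concave distribution, two homogeneous halfspaces whose normals are at angle $\theta$ disagree on mass at most $C_0\theta$ \citep[see][]{bbv}. Put $\gamma=\eps/(2\pi C_0)$. Take a $\gamma$-net of the operator-norm unit ball of $d\times k$ matrices, of size at most $(3/\gamma)^{dk}$, and a $\gamma$-net of the unit ball of $\mathbb{R}^k$, of size at most $(3/\gamma)^k$. For each matrix $\hat B$ in the first net, form the space of all $h_{\hat B\hat u}$ with $\hat u$ in the second net.

The true normals are $w_m=Bu_m$, where $B$ has orthonormal columns and $\|u_m\|=1$. The nearest net points satisfy $\|w_m-\hat B\hat u_m\|\le2\gamma$, so the angle between these vectors is at most $\pi\gamma$. One of our spaces therefore contains a predictor of risk at most $\eta_m+\eps/2$ for every task. Theorem~\ref{th:noisy}(b) gives the upper bound.

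For the lower bound we use a counting argument in the style of \citet{long}. Suppose that the normal $w$ of some task is uniform on the unit sphere of a fixed subspace of dimension $s+1\ge2$, independently of the earlier tasks. Let $n=\lfloor s/(35\eps)\rfloor\ge s$. Condition on the past, the learner's coins and the first $n$ inputs of this task. Up to a null set of $w$, these inputs have at most $2\sum_{i\le s}\binom{n-1}{i}\le2(en/s)^s$ labelings. This also bounds the number of predictors that the learner can output after at most $n$ draws.

Under Gaussian inputs, the normals for which a given predictor has risk at most $\eps$ are pairwise within angle $2\pi\eps$. They lie in a spherical cap of measure at most $\frac12\sin^s(2\pi\eps)\le\frac12(2\pi\eps)^s$. So the learner solves this task within $n$ draws with probability at most $(2\pi e\eps n/s)^s\le1/2$. It must therefore make more than $n$ draws with probability at least $1/2-\delta$, at an expected cost of $\Omega(s/\eps)$.

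First let $w_1,\ldots,w_k$ be independent and uniform on the sphere of $\mathbb{R}^d$, and let the later tasks repeat $w_1$. Adding the expected costs gives $\Omega(k(d-1)/\eps)$. Next let all $M$ normals be independent and uniform in one fixed $k$-dimensional subspace, which gives $\Omega(M(k-1)/\eps)$. The larger of the two is $\Omega(k(d+M)/\eps)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:none}}]
Here $\cH$ consists of the singletons $\{h_w\}$. Consider normals proportional to $(\theta_1,\ldots,\theta_{d-1},1)$, and keep an open interval for each $\theta_i$, initially $(0,1)$. At a node, let $t_i$ be the midpoint of the $i$-th interval, and let the node carry the points $\mathbf{e}_i-t_i\mathbf{e}_d$ for $i<d$, where the $\mathbf{e}_i$ are the coordinate vectors. The label of the $i$-th point is $\mathbf{1}\{\theta_i>t_i\}$. Every labeling is thus realized by choosing one open half of each interval, and the construction continues in the corresponding child. This gives $\Lambda\ge M(d-1)$. Homogeneous halfspaces have VC dimension $d$, so $\Lambda\le Md$. Theorem~\ref{th:clean} with $L=M$ completes the proof.
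\end{proof}

\end{document}
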